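# NORM CONVERGENCE OF CYCLIC AND SIMULTANEOUS ALGORITHMS FOR LINEARLY REGULAR DEMICONTRACTIVE MAPPINGS UNDER THE STANDARD CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the cyclic and simultaneous algorithms for the multiple split common fixed point problem converge in norm without modification. For boundedly linearly regular demicontractive mappings, such as metric projections, and the usual step sizes, we prove that the standard constraint qualification of convex analysis suffices in every Hilbert space: some solution satisfies the nonpolyhedral constraints in the algebraic relative interior. No closed range assumption and no regularity of the family of sets is needed. In particular, the von Neumann–Halperin theorem remains true when finitely many half-spaces are added to the subspaces, provided the intersection is nonempty. We also show that the polyhedral constraints cannot be replaced by a general convex constraint on three linear functionals.

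*2020 Mathematics Subject Classification.* 47H09, 47J26, 65K10, 90C25.

*Key words and phrases.* demicontractive mappings, split common fixed point, norm convergence, constraint qualification.

## 1. Introduction

Throughout, $H,H_1,H_2$ are real Hilbert spaces. Given a nonzero bounded linear operator $A:H_1\to H_2$ and mappings $U_1,\dots,U_p:H_1\to H_1$ and $T_1,\dots,T_r:H_2\to H_2$, the multiple split common fixed point problem (MSCFPP) of Censor and Segal [10] asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^p Fix(U_i):\ Ax\in\bigcap_{j=1}^r Fix(T_j)\Big\}.\tag{1.1}$$

Convex feasibility, split feasibility and constrained linear operator equations are special cases.

Building on the work of Moudafi [16], Tang, Peng and Liu [19] studied two algorithms for $\beta$-demicontractive $U_i$ and $\mu$-demicontractive $T_j$. Both use

$$u_n=x_n+\gamma\sum_{j=1}^r\eta_jA^*(T_j-I)Ax_n .$$

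**Algorithm 1** (simultaneous). Starting from any $x_0\in H_1$, put

$$x_{n+1}=(1-\alpha_n)u_n+\alpha_n\sum_{i=1}^p\omega_iU_iu_n.\tag{1.2}$$

**Algorithm 2** (cyclic). Starting from any $x_0\in H_1$, put

$$x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{[n]}u_n,\qquad [n]=(n\bmod p)+1.\tag{1.3}$$

The weights are positive, $\sum_j\eta_j=\sum_i\omega_i=1$, and

$$0<\gamma<\frac{1-\mu}{\|A\|^2},\qquad 0<\inf_n\alpha_n\le\sup_n\alpha_n<1-\beta.\tag{1.4}$$

The conclusion of [19] is weak convergence. In general no more is true, even for two metric projections; see Hundal [13] and also [5, 6]. The known conditions for norm convergence of such methods are mainly of two kinds.

The first kind is *regularity*: a point close to every constraint is close to the solution set. This covers finitely many half-spaces [2, 11]. For split problems it is combined with closedness of the range of $A$ [9]. In Euclidean space, a linear form of regularity follows from the standard constraint qualification, which requires a feasible point in the relative interior of every nonpolyhedral set [4]. In infinite dimensions regularity can already fail for two subspaces, or for one ill-posed equation.

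The second kind is *symmetry*. This covers subspaces (von Neumann [20], Halperin [12]), symmetric sets [1], and the quasi-symmetric sets of Borodin and Kopecká [7]. It does not cover a half-space whose boundary contains all the solutions.

Neither approach handles a general system of linear equations together with finitely many linear inequalities. Similarly, for inconsistent problems, Bauschke, Borwein and Lewis [3] proved norm convergence of cyclic projections to a limit cycle, when a cycle exists, if all the sets are affine or if all are polyhedra.

We prove the following results.

1. If the mappings are boundedly linearly regular and the fixed point sets satisfy the constraint qualification of Definition 2.3, then Algorithms 1 and 2 converge in norm (Theorem 3.1). To our knowledge this is new even for metric projections onto two subspaces and finitely many half-spaces.
2. For metric projections onto closed affine subspaces cut by finitely many half-spaces, with constant parameters, consistency can be replaced by the existence of a cycle (Theorem 3.2).
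3. Norm convergence can fail for one linear equation and one convex cone described by three linear functionals (Theorem 3.3). Thus the proof must use polyhedrality, and not merely the presence of finitely many functionals.

The main tool is an inequality for curves in Hilbert space (Lemma 3.3). It leads to the estimate $\|x_n-x_k\|^2\le M(\|x_k-q\|^2-\|x_n-q\|^2)$ for $k\le n$ and a solution $q$. Estimates of this form are due to Sakai [18] for quasi-periodic projections onto subspaces, and to Kirchheim, Kopecká and Müller [15] for subspaces of finite dimension or codimension. The use of indices of smallest residual in Lemma 3.4 goes back to Jones [14]. Viewing polyhedrality as a nonnegative factorization of slacks is an idea of Yannakakis [21].

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $d(x,C)$ for the distance to $C$. In $\mathbb R^m$, the inner product is $a\cdot b$ and the norm is $|a|$. The length of an interval $J$ is $|J|$.

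**Definition 2.1.** Let $k<1$. A mapping $V:H\to H$ with $Fix(V)\ne\emptyset$ is *$k$-demicontractive* if

$$\|Vx-c\|^2\le\|x-c\|^2+k\|x-Vx\|^2,\qquad x\in H,\ c\in Fix(V).$$

As in [8], we allow $k\le0$; metric projections have $k=-1$. Expanding the square gives the equivalent form

$$\langle x-Vx,x-c\rangle\ge\tfrac{1-k}{2}\|x-Vx\|^2.\tag{2.1}$$

The points $c$ satisfying (2.1) for all $x$ are exactly the fixed points, so $Fix(V)$ is closed and convex.

**Definition 2.2.** $V$ is *boundedly linearly regular* if on each bounded set $d(x,Fix(V))\le\kappa\|x-Vx\|$ for some constant $\kappa$.

This is a condition on a single mapping, and it does not require continuity. Metric projections satisfy it with $\kappa=1$. For subgradient projections under Slater's condition, see [9].

**Definition 2.3.** The *algebraic relative interior* $\operatorname{icr}S$ of a convex set $S$ consists of those $q\in S$ such that for each $y\in S$ there is $\theta>0$ with $q-\theta(y-q)\in S$. A set $C$ is *qualified at* $q\in C$ if

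$$C=\{y\in S:\ g(y)\in\mathbb R^m_+\},\qquad q\in\operatorname{icr}S,\tag{2.2}$$

where $S$ is closed and convex, $m\ge0$, and $g:H\to\mathbb R^m$ is continuous and affine. The MSCFPP satisfies the *constraint qualification* at $q\in\Omega$ if every $Fix(U_i)$ is qualified at $q$ and every $Fix(T_j)$ is qualified at $Aq$.

Interior points and centres of symmetry of $S$ belong to $\operatorname{icr}S$. If $S$ is a closed affine subspace, $C$ is called a *generalized polyhedron*. Such a set is qualified at each of its points.

**Lemma 2.1** ([17, Theorems 6.4 and 28.2]). *Let $S'\subset\mathbb R^{1+m}$ be convex, and suppose that some point $(y_0,\dots,y_m)$ of $\operatorname{icr}S'$ satisfies $y_1,\dots,y_m\ge0$. If $y_0\ge0$ at all points of $S'$ with $y_1,\dots,y_m\ge0$, then there is $\lambda\in\mathbb R^m_+$ such that $y_0\ge\sum_{i=1}^m\lambda_iy_i$ on $S'$.*

**Lemma 2.2.** *Let $C$ and $q$ be as in (2.2), and let $R>0$. There is $M$ such that, for every affine function $h$ which is nonnegative on $C$, some $\lambda\in\mathbb R^m_+$ satisfies*

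$$0\le h(c)-\lambda\cdot g(c)\le Mh(q)\qquad\text{for all }c\in C\text{ with }\|c-q\|\le R.$$

*If $S$ is symmetric about $q$, one can take $M=2$ and $R=\infty$.*

*Proof.* Assume $q=0$ and put $B=\{y\in S:\|y\|\le R\}$. We first find $\theta>0$ with $-\theta B\subset S$ (compare [7]). The closed sets $B_n=\{y\in B:-y/n\in S\}$ cover $B$. By Baire's theorem there are $n$, $y_0\in B$ and $t\in(0,1)$ such that $(1-t)y_0+tB\subset B_n$. For $y\in B$, the point $-ty/(n+1-t)$ is a convex combination of $y_0$ and $-((1-t)y_0+ty)/n$. So $\theta=t/(n+1-t)$ works. In the symmetric case take $\theta=1$.

Lemma 2.1, applied to the image of $S$ under $(h,g)$, gives $\lambda\in\mathbb R_+^m$ such that $\tilde h=h-\lambda\cdot g\ge0$ on $S$. For $c\in B$,

$$0\le\tilde h(-\theta c)=(1+\theta)\tilde h(0)-\theta\tilde h(c).$$

Since $\tilde h(0)\le h(0)$, we may take $M=1+1/\theta$. □

**Definition 2.4.** An *$m$-system* on a compact interval consists of continuous maps $x,\Lambda,\xi,E$, with values in $H,\mathbb R^m,\mathbb R^m_+,\mathbb R$ respectively, such that $x$ has finite length, $E$ and the coordinates of $\Lambda$ are nondecreasing, and

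$$\Big|\,\|x(u)-x(s)\|^2-\|x(u)-x(t)\|^2-(\Lambda(t)-\Lambda(s))\cdot\xi(u)\Big|\le E(t)-E(s)\tag{2.3}$$

whenever $s\le t\le u$.

In the application, $\Lambda$ accumulates the multipliers of the $m$ inequalities and $\xi$ lists their slacks.

For $J=[s,t]$, write

$$\Lambda(J)=\Lambda(t)-\Lambda(s),\qquad E(J)=E(t)-E(s),\qquad D(J)=\|x(t)-x(s)\|^2.$$

Taking $u=t$ in (2.3), and subtracting two instances of (2.3), we obtain

$$|D(J)-\Lambda(J)\cdot\xi(t)|\le E(J),\tag{2.4}$$

$$|\Lambda(J)\cdot(\xi(u)-\xi(v))|\le2\sqrt{D(J)}\,\|x(u)-x(v)\|+2E(J),\qquad u,v\ge t.\tag{2.5}$$

If $J$ is partitioned into intervals $G$, then (2.4) gives

$$D(J)\le\sum_GD(G)+\sum_G\Lambda(G)\cdot\big(\xi(\max J)-\xi(\max G)\big)+2E(J).\tag{2.6}$$

A system is *normalized* if its interval is $[0,1]$, $|\xi|\le1$, and $|\Lambda(J)|\le|J|$ for all $J$. In that case

$$D(J)\le|J|+E(J).\tag{2.7}$$

To *rescale to $J$* means to restrict the system to $J$, map $J$ affinely onto $[0,1]$, divide $\Lambda$ and $E$ by $|J|$, and divide $x$ by $|J|^{1/2}$. This preserves normalized systems. For a normalized system put

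$$S_K=\sum_{k=1}^KD\big([\tfrac{k-1}K,\tfrac kK]\big).$$

The intervals in this sum are called *cells*. Since $x$ is continuous and has finite length, $S_K\to0$ as $K\to\infty$.

## 3. Main results

Our first aim is to show that $D(J)\le c_mE(J)$ in every $m$-system. We begin with a limiting case.

**Lemma 3.1.** *Consider a sequence of normalized $m$-systems, indexed by $\nu$, such that*

$$E^\nu([0,1])\to0,\qquad\lim_{K\to\infty}\limsup_{\nu\to\infty}S_K^\nu=0.$$

*Then $D^\nu([0,1])\to0$.*

*Proof.* Assume $\Lambda^\nu(0)=0$. Along an arbitrary free ultrafilter, let $\Lambda(t)$, $\xi(t)$ and $\rho(s,t)$ be the limits of $\Lambda^\nu(t)$, $\xi^\nu(t)$ and $\|x^\nu(s)-x^\nu(t)\|$. It suffices to prove that $\rho(0,1)=0$. The function $\rho$ is a pseudometric, $\Lambda$ is $1$-Lipschitz with nondecreasing coordinates, and (2.4), (2.5) give

$$\rho(s,t)^2=(\Lambda(t)-\Lambda(s))\cdot\xi(t)\le t-s,\qquad|\Lambda(t)\cdot(\xi(u)-\xi(v))|\le2\rho(u,v)\tag{3.1}$$

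for $s\le t\le\min\{u,v\}$.

The subspaces $Y_t=\operatorname{span}\{\Lambda(s):s\le t\}$ of $\mathbb R^m$ increase with $t$, so they are locally constant outside a finite set. By continuity of $\rho$ and the triangle inequality, it is enough to prove $\rho(a,b)=0$ whenever $a<b$ and $Y_a=Y_b=:Y$.

Put $\zeta=P_Y\xi$. Choosing a basis of $Y$ among the vectors $\Lambda(t)$, $t\le a$, we see from (3.1) that for some $L$,

$$|\zeta(u)-\zeta(v)|\le L\rho(u,v),\qquad u,v\in[a,b].\tag{3.2}$$

In particular, $\zeta$ is continuous there. At each point $\tau\in(a,b)$ where $\Lambda$ is differentiable, $\Lambda'(\tau)\in Y\cap\mathbb R^m_+$. Hence

$$\Lambda'(\tau)\cdot\zeta(u)=\Lambda'(\tau)\cdot\xi(u)\ge0\qquad\text{for all }u\in[a,b].\tag{3.3}$$

By (3.1), the sum of $\rho(\frac{k-1}K,\frac kK)^2$ over the cells contained in $[a,b]$ tends to $\int_a^b\Lambda'\cdot\zeta$. By hypothesis it also tends to zero. Thus $\Lambda'\cdot\zeta=0$ almost everywhere, and

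$$\rho(s,t)^2=\int_s^t\Lambda'(\tau)\cdot(\zeta(t)-\zeta(\tau))\,d\tau,\qquad a\le s\le t\le b.\tag{3.4}$$

If $\sigma$ is the $\rho$-diameter of $[s,t]$, then (3.2) and (3.4) give $\sigma^2\le L(t-s)\sigma$. Therefore $\rho(s,t)\le L(t-s)$, and $\zeta$ is Lipschitz.

For almost every $s$, both $\Lambda$ and $\zeta$ are differentiable at $s$, and by (3.3) the function $u\mapsto\Lambda'(s)\cdot\zeta(u)$ attains its minimum $0$ at $u=s$. Hence $\Lambda'(s)\cdot\zeta'(s)=0$. At such a point,

$$\zeta(s+h)-\zeta(\tau)=(s+h-\tau)\zeta'(s)+o(h)$$

uniformly for $\tau\in[s,s+h]$. Integrating by parts in (3.4), we get

$$\rho(s,s+h)^2=\zeta'(s)\cdot\int_s^{s+h}(\Lambda(\tau)-\Lambda(s))\,d\tau+o(h^2)=o(h^2).$$

So the Lipschitz function $\rho(a,\cdot)$ has derivative zero almost everywhere, and $\rho(a,b)=0$. □

Next we remove the hypothesis on $S_K$. Put

$$Z_i(J)=\Lambda_i(J)\max_J\xi_i,\qquad Z(J)=\sum_{i=1}^mZ_i(J).$$

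**Lemma 3.2.** *For $m\ge1$ and $\varepsilon>0$ there is $c(m,\varepsilon)$ such that, for every $m$-system and every subinterval $J$,*

$$D(J)\le\varepsilon Z(J)+c(m,\varepsilon)E(J).$$

*Proof.* Call a normalized $m$-system *$(d,\delta)$-flat* if $E([0,1])\le\delta$ and some orthogonal projection $P$ on $\mathbb R^m$ of rank at most $d$ satisfies

$$|(I-P)(\xi(u)-\xi(v))|\le\delta\qquad\text{for all }u,v.$$

Let $\phi_d(\delta)$ be the supremum of $D([0,1])$ over these systems. We show by induction on $d$ that $\phi_d(\delta)\to0$ as $\delta\to0$. For $d=0$, inequality (2.6) with arbitrarily fine partitions gives $\phi_0(\delta)\le3\delta$. Assume the assertion for $d-1$.

*Step 1: all but $d-1$ directions vary slowly.* For $L>0$, let $\psi_L(\delta)$ be the supremum of $D([0,1])$ over normalized systems such that $E([0,1])\le\delta$ and

$$|(I-P')(\xi(u)-\xi(v))|\le L|u-v|^{1/2}+\delta\qquad\text{for all }u,v,$$

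where $P'$ is some orthogonal projection of rank at most $d-1$. We claim that $\psi_L(\delta)\to0$ as $\delta\to0$.

Fix $K$, put $\delta'=2LK^{-1/2}$, and let $\delta\le\delta'/2$. Each cell $J$ with $E(J)\le\delta'|J|$ rescales to a $(d-1,\delta')$-flat system. The other cells have total length at most $\delta/\delta'$. By (2.7),

$$S_K\le\phi_{d-1}(2LK^{-1/2})+\delta/\delta'+\delta.$$

Lemma 3.1 therefore applies to every sequence of such systems with $\delta\to0$, which proves the claim.

*Step 2: a stopping rule.* Fix $K$ and a $(d,\delta)$-flat system with $0<\delta\le1$ and projection $P$. Call an interval $G$ *steep* if $|P\Lambda(G)|\ge|G|/K$, and *marked* if one of its two halves is steep. Choose $n$ with $S_{2^nK}\le\delta$. Bisect each of the $K$ cells repeatedly, stopping at an interval as soon as it is marked or has length $2^{-n}/K$. Call the resulting intervals *pieces*.

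Either a cell is itself a piece, or none of its pieces is steep. In both cases (2.6) gives, after summation over the cells,

$$S_K\le\sum_{\text{pieces }G}D(G)+\frac2K+3\delta.\tag{3.5}$$

The unmarked pieces contribute at most $\delta$ to this sum. Call a marked piece $G$ *good* if $E(G)\le\sqrt\delta\,|G|$. The other marked pieces have total length at most $\sqrt\delta$. The good pieces which are strictly longer than all good pieces to their left have distinct lengths of the form $2^{-j}/K$, so their total length is at most $2/K$. By (2.7), these last two classes together contribute at most $\sqrt\delta+2/K+\delta$.

*Step 3: an earlier piece controls one direction.* Each remaining piece $G$ is good and has a good piece of at least the same length to its left. Let $G'$ be a steep half of that earlier piece. Then

$$|G'|\ge|G|/2,\qquad E(G')\le2\sqrt\delta\,|G'|,\qquad D(G')\le3|G'|.$$

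Put $e=P\Lambda(G')/|P\Lambda(G')|$. For $u,v\in G$, inequality (2.7) gives

$$\|x(u)-x(v)\|\le|u-v|^{1/2}+\delta^{1/4}|G|^{1/2}.$$

By flatness, (2.5), and steepness of $G'$,

$$
\begin{aligned}
|e\cdot(\xi(u)-\xi(v))|&\le\frac K{|G'|}\Big(2\sqrt{D(G')}\,\|x(u)-x(v)\|+2E(G')+\delta|G'|\Big)\\
&\le5K\Big(\frac{|u-v|}{|G|}\Big)^{1/2}+10K\delta^{1/4}.
\end{aligned}
$$

Rescale to $G$ and use the projection $P'=P-ee^{\mathsf T}$. This yields $D(G)\le|G|\,\psi_{5K}(11K\delta^{1/4})$. Substituting in (3.5), we obtain

$$S_K\le\frac4K+6\sqrt\delta+\psi_{5K}(11K\delta^{1/4}).$$

By Step 1, $\limsup S_K\le4/K$ along every sequence of $(d,\delta)$-flat systems with $\delta\to0$. Lemma 3.1 completes the induction.

*Step 4: general systems.* If $Z(J)=0$, use (2.4). Otherwise restrict the system to $J$ and put $W_i=\sqrt m\max_J\xi_i$. Replace $(\Lambda_i,\xi_i)$ by $(W_i\Lambda_i,\xi_i/W_i)$, or by $(0,0)$ if $W_i=0$. Now $|\xi|\le1$ and $\sum_i\Lambda_i(J)=\sqrt m\,Z(J)$.

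Take as a new parameter the sum of $\sum_i\Lambda_i$ and an increasing affine function with the same total increment, and rescale. This gives a normalized system in which $D(J)$ and $E(J)$ have been divided by $2\sqrt m\,Z(J)$. Choose $\delta>0$ with $2\sqrt m\,\phi_m(\delta)\le\varepsilon$. If $E(J)\le\delta Z(J)$, the new system is $(m,\delta)$-flat, so $D(J)\le\varepsilon Z(J)$. Otherwise (2.4) gives $D(J)\le(1+1/\delta)E(J)$. □

We can now prove the key inequality. Here the coordinates are removed one at a time, which is where polyhedrality matters.

**Lemma 3.3.** *For each $m\ge0$ there is $c_m$, depending only on $m$, such that $D(J)\le c_mE(J)$ for every $m$-system and every subinterval $J$.*

*Proof.* By (2.4), $c_0=1$ works. Suppose $c_{m-1}$ exists. By adding an arbitrarily small linear function, we may assume that $E$ is strictly increasing.

Let $Q(J)$ be the supremum of $\sum D(G)$ over finite families of nonoverlapping subintervals of $J$, and put $F=Q+E$. These quantities are finite because $x$ has finite length. Sums of $F$ or of $Z_i$ over a partition do not increase under refinement.

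Put $B=1+17c_{m-1}$. We claim that, for each $i$, every interval $J=[s,t]$ has a finite partition such that

$$\sum_GZ_i(G)\le8\sum_GF(G),\qquad F(J)\le B\sum_GF(G).\tag{3.6}$$

If $\ell:=\Lambda_i(J)=0$, take the trivial partition. Otherwise choose $t=t_0>t_1>\dots>t_n>s$ with $\Lambda_i([s,t_k])=2^{-k}\ell$. Put $G_k=[t_{k+1},t_k]$ for $k<n$ and $G_n=[s,t_n]$, with $n$ so large that $Z_i(G_n)\le E(J)$.

For $k<n$ and $u\in G_k$, apply (2.4) to $[\min G_{k+1},u]$. All terms of the inner product are nonnegative, so

$$\Lambda_i(G_{k+1})\xi_i(u)\le2Q(G_k)+2Q(G_{k+1})+E(G_k)+E(G_{k+1}).$$

Since $\Lambda_i(G_k)\le2\Lambda_i(G_{k+1})$, summation gives $\sum_kZ_i(G_k)\le8\sum_kQ(G_k)+5E(J)$. This proves the first part of (3.6).

For the second part, let $\xi_i^*(\tau)=\max_{[\tau,t]}\xi_i$. Deleting the $i$th coordinate and adding $\int_s^{\,\cdot}\xi_i^*\,d\Lambda_i$ to $E$ produces an $(m-1)$-system on $J$. Moreover,

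$$\int_J\xi_i^*\,d\Lambda_i\le\sum_k\Lambda_i(G_k)\sum_{j\le k}\max_{G_j}\xi_i=\sum_j2^{-j}\ell\max_{G_j}\xi_i\le2\sum_jZ_i(G_j).$$

The induction hypothesis gives $Q(J)\le c_{m-1}\big(E(J)+16\sum_kF(G_k)\big)$, which proves the claim.

Apply the claim to $J$ with $i=1$, then to each resulting interval with $i=2$, and so on. The final partition satisfies

$$F(J)\le B^m\sum_GF(G),\qquad\sum_GZ(G)\le8mF(J).$$

Lemma 3.2 implies $Q(G)\le\varepsilon Z(G)+c(m,\varepsilon)E(G)$. Consequently,

$$F(J)\le B^m\big(8m\varepsilon F(J)+(c(m,\varepsilon)+1)E(J)\big).$$

Taking $\varepsilon=1/(16mB^m)$ finishes the proof. □

The version for sequences is as follows.

**Lemma 3.4.** *Let $x_n\in H$, $\lambda_n,\xi_n\in\mathbb R_+^m$ and $e_n,f_n\ge0$ satisfy*

$$\Big|\,\|x_n-x_j\|^2-\|x_n-x_{j+1}\|^2-\lambda_j\cdot\xi_n\Big|\le e_j+f_n\qquad\text{for all }j,n\ge0.\tag{3.7}$$

*Then, for $k\le n$,*

$$\|x_n-x_k\|^2\le(4c_m+2)\sum_{j=k}^{n-1}(e_j+f_j).$$

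*Proof.* Put $n_0=k$. Let $n_{a+1}$ be the first index $j\in(n_a,n]$ with $f_j\le f_{n_a}$, as long as there is one. If the construction ends at $n_K$, put $n_{K+1}=n$. Write $z_a=x_{n_a}$. Let $\bar\lambda_a$ and $\bar e_a$ be the sums of $\lambda_j$ and of $e_j+f_j$ over $n_a\le j<n_{a+1}$.

For these $j$ and for $a\le b\le K$, we have $f_{n_b}\le f_j$. Summing (3.7) gives

$$\Big|\,\|z_b-z_a\|^2-\|z_b-z_{a+1}\|^2-\bar\lambda_a\cdot\xi_{n_b}\Big|\le\bar e_a,\qquad a\le b\le K.\tag{3.8}$$

The case $b=a$ shows that $\|z_{a+1}-z_a\|^2\le\bar e_a$.

On $[0,K]$, let $x(\cdot)$ and $\xi(\cdot)$ interpolate $z_b$ and $\xi_{n_b}$ linearly. Let $\Lambda'=\bar\lambda_a$ and $E'=2\bar e_a$ on $(a,a+1)$. The expression inside the absolute value in (3.8) is affine in $(z_b,\xi_{n_b})$, so the bound also holds for $(x(u),\xi(u))$ when $u\ge a$. For $\tau\in(a,a+1)$, the numbers

$$-\frac d{d\tau}\|x(u)-x(\tau)\|^2\qquad\text{and}\qquad\|x(u)-z_a\|^2-\|x(u)-z_{a+1}\|^2$$

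differ by at most $\|z_{a+1}-z_a\|^2$. Integration in $\tau$ now gives (2.3). By Lemma 3.3, $\|z_K-z_0\|^2\le2c_m\sum_a\bar e_a$. Combine this with $\|x_n-z_K\|^2\le\bar e_K$. □

We treat both algorithms through one scheme. For $1\le l\le N$, let $A_l$ be a nonzero bounded linear operator from $H_1$ into a Hilbert space, and let $V_l$ be a $k_l$-demicontractive mapping on that space. Put

$$C_l=Fix(V_l),\qquad R_l=(I-V_l)A_l,\qquad f(x)=\sum_ld(A_lx,C_l)^2.$$

For a fixed $\varepsilon\in(0,1)$, consider

$$x_{n+1}=x_n-\sum_lt_{l,n}A_l^*R_lx_n,\qquad t_{l,n}\ge0,\qquad\sum_l\frac{t_{l,n}\|A_l\|^2}{1-k_l}\le1-\varepsilon.\tag{3.9}$$

The scheme is *$s$-intermittent* if, for each $l$, any $s$ consecutive indices include an $n$ with $t_{l,n}\ge\varepsilon$.

Take the pairs $(A_l,V_l)$ to be $(I,U_i)$ and $(A,T_j)$. By (1.4), the interlaced sequence $x_0,u_0,x_1,u_1,\dots$ of either algorithm has the form (3.9) and is $2p$-intermittent, for small enough $\varepsilon$. Below, $M$ denotes constants independent of the iteration indices, which may change from line to line.

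**Lemma 3.5.** *Let $\{x_n\}$ satisfy (3.9), and let $A_lq\in C_l$ for all $l$. Put*

$$\Delta_n=\|x_n-q\|^2-\|x_{n+1}-q\|^2,\qquad h_{l,n}(c)=\langle R_lx_n,A_lx_n-c\rangle.$$

*Then $h_{l,n}\ge0$ on $C_l$, and*

$$\|x_{n+1}-x_n\|^2+\sum_lt_{l,n}\big(\|R_lx_n\|^2+h_{l,n}(A_lq)\big)\le M\Delta_n.\tag{3.10}$$

*If the $V_l$ are boundedly linearly regular and the scheme is $s$-intermittent, then also*

$$f(x_j)\le M(\Delta_k+\dots+\Delta_{k+s-1}),\qquad k\le j<k+s.\tag{3.11}$$

*Proof.* By (2.1), $h_{l,n}\ge\frac{1-k_l}2\|R_lx_n\|^2$ on $C_l$. Put $b_n=\sum_lt_{l,n}h_{l,n}(A_lq)$. The Cauchy–Schwarz inequality gives

$$\|x_{n+1}-x_n\|^2\le(1-\varepsilon)\sum_lt_{l,n}(1-k_l)\|R_lx_n\|^2\le2(1-\varepsilon)b_n.$$

Hence $\Delta_n=2b_n-\|x_{n+1}-x_n\|^2\ge2\varepsilon b_n$, and (3.10) follows. In particular, $\{x_n\}$ is bounded.

Given $l$, choose $n\in[k,k+s)$ with $t_{l,n}\ge\varepsilon$. Then

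$$d(A_lx_j,C_l)\le\|A_l\|\,\|x_j-x_n\|+\kappa\|R_lx_n\|,$$

so (3.11) follows from (3.10). □

**Theorem 3.1.** *Let the $U_i$ be $\beta$-demicontractive and the $T_j$ be $\mu$-demicontractive, and let each of them be boundedly linearly regular. Suppose that the constraint qualification holds at some $q\in\Omega$. Then, under (1.4), every sequence generated by Algorithm 1 or Algorithm 2 converges in norm to a point of $\Omega$. Moreover, there is $M$ such that*

$$\|x_n-x_k\|^2\le M\big(\|x_k-q\|^2-\|x_n-q\|^2\big),\qquad k\le n.\tag{3.12}$$

*Proof.* It suffices to treat an $s$-intermittent scheme (3.9) in which each $V_l$ is boundedly linearly regular and each $C_l$ is qualified at $A_lq$. Let $g_l$ be the affine map in the representation (2.2) of $C_l$. For all $j,n$,

$$\|x_n-x_j\|^2-\|x_n-x_{j+1}\|^2=2\sum_lt_{l,j}h_{l,j}(A_lx_n)-\|x_{j+1}-x_j\|^2.$$

Put $c_{l,n}=P_{C_l}A_lx_n$. Then $\|c_{l,n}-A_lq\|\le\|A_l\|\,\|x_0-q\|$, and

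$$2|h_{l,j}(A_lx_n)-h_{l,j}(c_{l,n})|\le\|R_lx_j\|^2+d(A_lx_n,C_l)^2.$$

Lemma 2.2 provides nonnegative vectors $\lambda_{l,j}$, independent of $n$, such that

$$|h_{l,j}(c_{l,n})-\lambda_{l,j}\cdot g_l(c_{l,n})|\le Mh_{l,j}(A_lq).$$

Form the concatenated vectors

$$\lambda_j=(2t_{l,j}\lambda_{l,j})_{l=1}^N,\qquad\xi_n=(g_l(c_{l,n}))_{l=1}^N.$$

They are nonnegative and have a fixed finite dimension. The $t_{l,j}$ are bounded, so (3.10) shows that (3.7) holds with $e_j=M\Delta_j$ and $f_n=Mf(x_n)$. By Lemma 3.4,

$$\|x_n-x_k\|^2\le M\sum_{j=k}^{n-1}\big(\Delta_j+f(x_j)\big).\tag{3.13}$$

If $n-k\ge s$, cover $[k,n)$ by blocks of $s$ consecutive indices inside $[k,n)$, using each index at most twice. Then (3.11) and (3.13) give (3.12). If $n-k<s$, (3.12) follows directly from (3.10).

Since $\|x_n-q\|$ is nonincreasing, (3.12) shows that $\{x_n\}$ is a Cauchy sequence. By (3.11), $f(x_n)\to0$, so the limit is a solution. □

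**Corollary 3.1.** *Let $C_1,\dots,C_p$ be generalized polyhedra in $H$ with a common point $q$, described by $m$ inequalities in total. Then the cyclic projections $x_{n+1}=P_{C_{[n]}}x_n$ converge in norm to a point of $\bigcap_iC_i$, and (3.12) holds with $M$ depending only on $p$ and $m$.*

*Proof.* This is (3.9) with $A_l=I$, $k_l=-1$, $\varepsilon=1/2$ and $s=p$. In the proof above, $\kappa=1$ and the constant of Lemma 2.2 is $2$. □

For generalized polyhedra, we can also allow $\Omega$ to be empty.

**Theorem 3.2.** *Let all $U_i$ and $T_j$ be metric projections onto nonempty generalized polyhedra. Let $\alpha_n\equiv\alpha\in(0,2)$ and $0<\gamma<2/\|A\|^2$. Let $W$ be the operator which performs one step of Algorithm 1, or the first $p$ steps of Algorithm 2. If $Fix(W)\ne\emptyset$, then $W^nx_0$ converges in norm to a fixed point of $W$ for every $x_0$.*

*Proof.* Write the algorithm as (3.9), with $k_l=-1$ and coefficients of period $s$, so that $x_{ks}=W^kx_0$. Let $\{q_n\}$ be the $s$-periodic orbit starting at a fixed point of $W$. Put

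$$y_n=x_n-q_n,\qquad w_{l,n}=R_lx_n-R_lq_n,\qquad c_{l,n}=P_{C_l}A_lx_n,\qquad\bar c_{l,n}=P_{C_l}A_lq_n.$$

The affine function $\hat h_{l,n}(c)=\langle R_lx_n,c_{l,n}-c\rangle$ is nonnegative on $C_l$, and $b_{l,n}=\langle R_lq_n,\bar c_{l,n}-c_{l,n}\rangle\ge0$. Since

$$\langle w_{l,n},A_ly_n\rangle=\|w_{l,n}\|^2+\hat h_{l,n}(\bar c_{l,n})+b_{l,n},$$

the computation in Lemma 3.5 gives

$$\|y_{n+1}-y_n\|^2+\sum_lt_{l,n}\big(\|w_{l,n}\|^2+\hat h_{l,n}(\bar c_{l,n})+b_{l,n}\big)\le M\big(\|y_n\|^2-\|y_{n+1}\|^2\big).\tag{3.14}$$

Write $\bar\Delta_j=\|y_{js}\|^2-\|y_{(j+1)s}\|^2$. Let $n=js+i$ and $n'=ks+i$, where $0\le i<s$. By periodicity, $t_{l,n}=t_{l,n'}$ and

$$\langle w_{l,n},A_l(y_n-y_{n'})\rangle=\hat h_{l,n}(c_{l,n'})+b_{l,n}-b_{l,n'}+\langle w_{l,n},w_{l,n}-w_{l,n'}\rangle.$$

Also $\|y_{n'}-y_{ks}\|^2\le M\bar\Delta_k$. Hence (3.14) yields

$$\Big|\,\|y_{ks}-y_n\|^2-\|y_{ks}-y_{n+1}\|^2-2\sum_lt_{l,n}\hat h_{l,n}(c_{l,n'})\Big|\le M(\bar\Delta_j+\bar\Delta_k).$$

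By Lemma 2.2 at $\bar c_{l,n}$ and by (3.14), we may replace $\hat h_{l,n}(c_{l,n'})$ here by $\lambda_{l,n}\cdot g_l(c_{l,n'})$, with $\lambda_{l,n}\ge0$ independent of $k$. Summing over $i$ gives (3.7) for the sequence $\{y_{ks}\}$, with $\xi_k=(g_l(c_{l,ks+i}))_{l,i}$ and $e_k=f_k=M\bar\Delta_k$. Since $\sum_k\bar\Delta_k<\infty$, Lemma 3.4 shows that $\{W^kx_0\}$ is a Cauchy sequence. Its limit is a fixed point because $W$ is continuous. □

Taking $A=T_j=I$ and $\alpha=1$ covers $W=P_{C_p}\cdots P_{C_1}$. This joins the affine and polyhedral cases of [3].

Finally, we show that polyhedrality cannot be replaced by dependence on finitely many functionals. As in Hundal's example [13], the iterates are made to follow a slowly moving, weakly null curve.

**Theorem 3.3.** *There are an injective bounded operator $A$ on a Hilbert space $H$ and a closed convex cone $C\subset H$, the preimage of a cone in $\mathbb R^3$ under a bounded linear map, with the following property. Take $p=r=1$, $U_1=P_C$, $T_1=P_{\{0\}}$ and $\beta=\mu=-1$. For all parameters satisfying (1.4), there is $x_0$ for which the sequence (1.2), which coincides with (1.3), does not converge in norm.*

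*Proof.* Let $H=L^2(0,1)\oplus\mathbb R$, with $\tau$ as the variable in $L^2(0,1)$. Define increasing functions $w\le a$ on $(0,1]$ by

$$w(\tau)=\tau^{5/2}e^{-1/\tau},\qquad a(\tau)=\tau^{9/4}e^{-1/\tau}.$$

Put $A(y,b)=(ay,b)$, and let

$$v_s=(s-3\tau,\ e^{1/s}),\qquad C=\{x:\langle v_s,x\rangle\ge0\text{ for }0<s\le1\}.$$

The vectors $v_s$ span a three-dimensional space. The operator $A$ is self-adjoint and injective, so $\Omega=\{0\}$. Let $C^*=\{v:\langle v,x\rangle\ge0\text{ for all }x\in C\}$.

For $0<\sigma\le1$, set

$$z(\sigma)=\big(\sigma^{-3/2}(\sigma-\tau)_+,\ w(\sigma)\big).$$

Then $1/3\le\|z(\sigma)\|^2\le1$ and $\|Az(\sigma)\|\le2a(\sigma)$. Moreover,

$$\langle v_s,z(\sigma)\rangle=\tfrac12\sigma^{1/2}(s-\sigma)+\sigma^{5/2}e^{1/s-1/\sigma}\ge0,$$

because $e^{1/s-1/\sigma}\ge(\sigma-s)/\sigma^2$ for $s<\sigma$. Thus $z(\sigma)\in C$.

Let $\sigma(t)$ solve $\dot\sigma=-w(\sigma)^2$ with $\sigma(0)=1$. It stays positive and decreases to zero, and

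$$\int_0^\infty a(\sigma(t))^2\,dt=\int_0^1\sigma^{-1/2}\,d\sigma=2.$$

So the numbers $a_n=a(\sigma(n))$ are square summable. Differentiation gives $\frac d{dt}z(\sigma(t))=c(t)+Ah(t)$, where, with $w=w(\sigma)$,

$$c(t)=\tfrac12we^{-1/\sigma}v_\sigma\in C^*,\qquad h(t)=\Big(\tfrac12we^{-1/\sigma}\,\frac{3\tau-\sigma}{a(\tau)}\,\mathbf 1_{\tau>\sigma},\ -w^2w'(\sigma)-\tfrac12w\Big).$$

The derivative $w'$ is bounded, and

$$\int_\sigma^1\frac{\tau^2}{a(\tau)^2}\,d\tau\le\sigma^{-1/2}\int_\sigma^1\tau^{-2}e^{2/\tau}\,d\tau\le\sigma^{-1/2}e^{2/\sigma}.$$

Therefore $\|c(t)\|+\|h(t)\|\le Ma(\sigma(t))$. With $z_n=z(\sigma(n))$, integration over $[n,n+1]$ gives

$$z_{n+1}-z_n=c_n+Ah_n,\qquad c_n\in C^*,\qquad\|c_n\|+\|h_n\|\le Ma_n.$$

Start the algorithm at $x_0=z_k$. Here $f(x)=d(x,C)^2+\|Ax\|^2$, and Lemma 3.5 with $\kappa=1$ gives $\sum_nf(x_n)\le M$, with $M$ independent of $k$. Since $P_Cu_n-u_n\in C^*$,

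$$
\begin{aligned}
\langle x_{n+1},z_{k+n+1}\rangle-\langle x_n,z_{k+n}\rangle
&=\langle x_{n+1}-x_n,z_{k+n}\rangle+\langle x_{n+1},c_{k+n}+Ah_{k+n}\rangle\\
&\ge-Ma_{k+n}\big(\|Ax_n\|+d(x_{n+1},C)+\|Ax_{n+1}\|\big).
\end{aligned}
$$

Summing and using the Cauchy–Schwarz inequality, we obtain for all $n$

$$\|x_n\|\ge\langle x_n,z_{k+n}\rangle\ge\frac13-M\Big(\sum_{j\ge k}a_j^2\Big)^{1/2}.$$

For large $k$ the right side is positive. A norm limit would belong to $\Omega=\{0\}$, so none exists. □

**Remark 3.1.** Inequality (3.13) uses neither linear regularity nor any assumption on the order of the operators. Under the constraint qualification, every sequence (3.9) with $\sum_nf(x_n)<\infty$ therefore converges in norm to a solution.

**Remark 3.2.** Linear regularity in Theorem 3.1 cannot be replaced by demiclosedness. For Hundal's hyperplane $L$ and cone $K$, the mapping $U=P_L+P_K-I$ is nonexpansive and $Fix(U)=\{0\}$. Yet some orbit of $\frac12(I+U)$ fails to converge in norm [5].

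**Remark 3.3.** In Corollary 3.1, the number of nonoverlapping index intervals on which the orbit moves by at least $\varepsilon$ is at most $M\|x_0-q\|^2/\varepsilon^2$, whatever the dimension and the angles between the sets. Our proof uses compactness and gives no explicit value for $c_m$, or hence for $M$.
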